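\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\floatname{algorithm}{Protocol}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\begin{document}

\title{The reach of the Aggregating Algorithm in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online square-loss regression with signals in the unit ball of a Banach space, and ask what the Aggregating Algorithm can achieve by mixing fixed predictors. It can compete with the dual ball if and only if the space is uniformly curved in the sense of Lafforgue and Pisier. On every infinite-dimensional Banach lattice it attains the minimax exponent of the regret, with no advance knowledge of the signals. On the Schatten class $S_p$ its best regret has the exact order $T^{1/2+|1/2-1/p|}$, although for $p>2$ the minimax regret has order $\sqrt T$. The lower bounds hold for every prior, and also for kernel algorithms with any bounded kernel. For general benchmark classes we describe the best guarantee of the algorithm, up to absolute constants, by a trade-off between information, bias and variance.
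\end{abstract}

\section{Introduction}

In online regression a learner receives a signal, predicts a real outcome, and then sees the outcome. The aim is a bound
\[
L_T\le L_T(f)+R(T)
\]
on the cumulative square loss $L_T$, valid for every sequence of length $T$ and every predictor $f$ in a benchmark class. The learner \emph{competes} with the class if the regret $R(T)$ is $o(T)$. Our signals lie in the unit ball of a Banach space, and our benchmark class is the dual unit ball.

The Aggregating Algorithm (AA) is the Bayesian approach to this task. It puts a prior on a set of fixed predictors and reweights them by their losses. With Gaussian priors it competes with Euclidean and Hilbert spaces \citep{Vovk2001,Gammerman2004}. \citet{Zhdanov2010} carried it to $p$-convex and $q$-concave Banach lattices, $1<p\le2\le q<\infty$. Their regret has order $T^{\max\{1/p,\,1-1/q\}}$, which is $T^{1/2+|1/2-1/p|}$ for $L_p$, and their learner must be shown all the signals in advance. They compared AA with Defensive Forecasting \citep{Vovk2007} and noted the absence of lower bounds.

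The exponent of the minimax regret is now understood: it is governed by martingale type and attained by mirror descent \citep{Srebro2011}. This does not say what mixing can do. With which spaces can AA compete, and when is it as good as the best algorithm? We prove the following.
\begin{itemize}
\item AA competes with the dual ball for some prior exactly when the space is uniformly curved (Theorem~\ref{thm:curved}). This notion arose in the study of expanders and of complex interpolation.
\item On Banach lattices AA attains the minimax exponent in the fully online protocol (Theorem~\ref{thm:lattice} and Corollary~\ref{cor:lattice}). For $L_p$ its regret has the optimal order $T^{1/\min\{p,2\}}$.
\item On the Schatten class $S_p$, the matrix analogue of $L_p$, the best regret of AA has order exactly $T^{1/2+|1/2-1/p|}$ (Theorem~\ref{thm:schatten}). For $p>2$, every prior and every bounded kernel therefore loses a power of $T$ to mirror descent.
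\end{itemize}
So for $p>2$ the exponent of \citet{Zhdanov2010} can be improved on $L_p$, but it is the exact limit of mixing on $S_p$.

Section~\ref{sec:mixing} describes the best guarantee of AA for a general class and gives a tool for lower bounds. Section~\ref{sec:bounds} states the bounds for Banach spaces. Section~\ref{sec:applications} contains two applications, and Section~\ref{sec:discussion} discusses related work and open problems. The longer proofs are in the Appendix.

\section{Competing by mixing}\label{sec:mixing}

Let $\X$ be a set and $\F$ a class of functions $\X\to[-1,1]$. The game follows Protocol~\ref{prot:online}.

\begin{algorithm}[H]
\caption{Online regression}\label{prot:online}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE The signal $x_t\in\X$ is revealed.
\STATE The learner chooses $\gamma_t\in\R$.
\STATE The outcome $y_t\in[-1,1]$ is revealed.
\ENDFOR
\end{algorithmic}
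\end{algorithm}

Put $L_T=\sum_{t\le T}(y_t-\gamma_t)^2$ and $L_T(F)=\sum_{t\le T}(y_t-F(x_t))^2$ for $F:\X\to\R$. The \emph{regret} of a strategy is the supremum of $L_T-L_T(f)$ over all sequences and all $f\in\F$. The infimum of the regret over strategies is denoted by $R_T(\F)$.

An \emph{expert} is any function $F:\X\to[-1,1]$. It need not be linear or belong to $\F$. It cannot look at the past, since otherwise one expert could run any strategy. A \emph{prior} is a probability measure $P$ on the product $\sigma$-algebra of $[-1,1]^\X$. With this prior AA predicts
\begin{equation}\label{eq:AA}
\gamma_t=\frac12\ln
\frac{\int e^{-(1-F(x_t))^2/2}\,e^{-L_{t-1}(F)/2}\,dP(F)}
{\int e^{-(1+F(x_t))^2/2}\,e^{-L_{t-1}(F)/2}\,dP(F)}.
\end{equation}

\begin{theorem*}[\citealp{Vovk2001}]
On every sequence the loss of AA is at most
\[
L_T(P):=-2\ln\int e^{-L_T(F)/2}\,dP(F).
\]
\end{theorem*}

The best guarantee of AA is thus
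\[
A_T(\F)=\inf_P\ \sup\bigl(L_T(P)-L_T(f)\bigr),
\]
with the supremum over sequences and $f\in\F$. The zero expert gives $A_T\le T$. Clipping an expert to $[-1,1]$ does not increase its loss, so in upper bounds we may use priors on $\R^\X$.

\begin{lemma}\label{lem:finite}
$A_T(\F)$ is the supremum of $A_T$ over finite subclasses of $\F$ restricted to finite sets of signals.
\end{lemma}
\begin{proof}
Restriction cannot increase $A_T$. Let $R$ exceed the supremum. The Radon probability measures on $[-1,1]^\X$ form a weak$^*$ compact set. Each sequence and each $f$ give a closed condition $L_T(P)\le L_T(f)+R$. Finitely many of these conditions involve finitely many signals and predictors, so they can be met together. By compactness all of them can.
\end{proof}

For probability measures $P,Q$ on $\R^\X$ let $\KL(Q\|P)$ be the relative entropy. For $f\in\F$ put
\[
b_Q(x)=|\E_QF(x)-f(x)|,\qquad v_Q(x)=\E_Q(F(x)-f(x))^2,
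\]
and define
\[
I_T(\F)=\inf_P\,\sup_{f\in\F}\,\inf_Q
\Bigl\{\KL(Q\|P)+T\sup_{x\in\X}\bigl(b_Q(x)+v_Q(x)\bigr)\Bigr\}.
\]
Here $Q$ is a randomised description of $f$, and $\KL(Q\|P)$ is the information it carries. No sequence of signals or outcomes appears in the definition. Scaling the experts shows that $I_T(\kappa\F)\le\kappa^2I_T(\F)$ for $\kappa\ge1$.

\begin{theorem}\label{thm:general}
For every class, $A_T(\F)\le4I_T(\F)$. If the functions in $\F$ take values in $[-1/2,1/2]$, then also $I_T(\F)\le4A_T(\F)$.
\end{theorem}
\begin{proof}
We use the Gibbs formula $-\ln\int e^{-g}dP=\min_Q\{\KL(Q\|P)+\E_Qg\}$. Since $(y-F)^2-(y-f)^2=(F-f)^2+2(F-f)(f-y)$, it gives
\begin{equation}\label{eq:gibbs}
L_T(P)\le L_T(f)+2\KL(Q\|P)+T\sup_x\bigl(4b_Q(x)+v_Q(x)\bigr).
\end{equation}
This proves the first claim.

Conversely, let the prior $P$ guarantee regret $R$, and fix $f$. Let $D$ be a finitely supported distribution on $\X\times\{-1,1\}$. Draw $T$ independent pairs $(x,s)$ from $D$ and use the outcomes $y=f(x)+s/4$. Put $w=s(F(x)-f(x))$, so that $|w|\le3/2$. Then
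\[
e^{((y-f(x))^2-(y-F(x))^2)/2}=e^{w/4}e^{-w^2/2}
\le\Bigl(1+\frac w4+\frac{w^2}{16}\Bigr)\Bigl(1-\frac{w^2}4\Bigr)
\le1+\frac w4-\frac{w^2}8,
\]
where the last step holds because the first bracket is at least $3/4$. Averaging the guarantee $e^{-R/2}\le\int e^{(L_T(f)-L_T(F))/2}dP$ over the sequence gives
\[
e^{-R/2}\le\int\exp\bigl(T\,\E_D[w/4-w^2/8]\bigr)\,dP.
\]
By the Gibbs formula,
\[
\min_Q\bigl\{\KL(Q\|P)+T\,\E_D\E_Q[w^2/8-w/4]\bigr\}\le R/2.
\]
The minimiser lies in $\{Q:\KL(Q\|P)\le R/2+T\}$. As a set of densities in $L_1(P)$ this is convex, closed and uniformly integrable, hence weakly compact. The objective is convex and weakly lower semicontinuous in $Q$, and affine in $D$. By the minimax theorem \citep{Fan1953} one $Q$ serves all $D$. For this $Q$,
\[
\KL(Q\|P)+T\sup_x\bigl(v_Q(x)/8+b_Q(x)/4\bigr)\le R/2.
\]
Multiplying by $8$ finishes the proof.
\end{proof}

Our lower bounds will concern the actual loss of AA, which may be smaller than its guarantee. They hold for a wider family of strategies.

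\begin{definition}
A \emph{product mixture} at step $t$ is a function of the form
\[
c\int\phi_t(\omega,x_t)\prod_{s<t}\phi_s(\omega,x_s,y_s)\,d\pi(\omega),
\]
where $c\in\R$, $\pi$ is a probability measure, and the $\phi_s$ take values in $[-1,1]$ and are measurable in $\omega$. A strategy is \emph{mixing} if, for each $t$, the prediction $\gamma_t$ is a uniform limit of product mixtures. The infimum of the regret over mixing strategies is denoted by $M_T(\F)$.
\end{definition}

Product mixtures form an algebra: use disjoint unions for sums and product measures for products. By the Weierstrass theorem, their uniform limits are closed under composition with continuous functions on compact sets. Both integrals in~\eqref{eq:AA} are product mixtures with values in $[e^{-2t},1]$. So AA is mixing, and
\[
R_T(\F)\le M_T(\F)\le A_T(\F).
\]
For the same reason, exponentially weighted averaging of uniformly bounded experts is mixing at any learning rate.

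A bounded positive semidefinite kernel is the covariance of a Gaussian process. Truncating the process shows that each entry of the Gram matrix is a uniform limit of product mixtures. Hence a strategy is mixing whenever its predictions are continuous functions of the Gram matrix and of the past outcomes. Examples are kernel ridge regression, kernel gradient descent, and the kernelised AA of \citet{Gammerman2004}.

\begin{lemma}\label{lem:lower}
Let the sequence $(x_1,y_1),\dots,(x_T,y_T)$ and the predictor $f\in\F$ be random, with a finitely supported law depending on a parameter $n$. Suppose that for each $t$
\begin{equation}\label{eq:test}
\E\Bigl[y_t\,\phi_t(x_t)\prod_{s<t}\phi_s(x_s,y_s)\Bigr]\to0\qquad(n\to\infty),
\end{equation}
uniformly over functions $\phi_s$ with values in $[-1,1]$. Then
\[
M_T(\F)\ge\limsup_{n\to\infty}\sum_{t\le T}\E\bigl[2y_tf(x_t)-f(x_t)^2\bigr].
\]
\end{lemma}
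\begin{proof}
By~\eqref{eq:test}, $\E[y_t\gamma_t]\to0$ when $\gamma_t$ is a product mixture, and therefore when it is a uniform limit of such. Now use $(y_t-\gamma_t)^2\ge y_t^2-2y_t\gamma_t$.
\end{proof}

\section{Theoretical bounds for Banach spaces}\label{sec:bounds}

Let $B\ne\{0\}$ be a real Banach space, $\X$ its unit ball, and $\F$ the unit ball of $B^*$. We write $R_T(B)$, $M_T(B)$, $A_T(B)$ and $I_T(B)$. Theorem~\ref{thm:general}, applied to $\F$ and to $\F/2\subset\F$, gives $A_T(B)/4\le I_T(B)\le16A_T(B)$.

\begin{remark}
The horizon need not be known. Padding with $x_t=0$, $y_t=0$ shows that a guarantee for one horizon holds for all shorter ones. Averaging priors for the horizons $2^j$, with weights proportional to $(j+1)^{-2}$, adds $O(\ln\ln T)$.
\end{remark}

For a matrix $H$ let $\|H\|$ be its Euclidean operator norm and $|H|$ the matrix of absolute values of its entries. The next notion was introduced by \citet{Pisier2010}, following a question of V.~Lafforgue.

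\begin{definition}
Let $\Delta_B(\delta)$ be the supremum of the norm of $H$ acting on $\ell_2^n(B)$, over all $n$ and all real $n\times n$ matrices with $\|\,|H|\,\|\le1$ and $\|H\|\le\delta$. The space $B$ is \emph{uniformly curved} if $\Delta_B(0+):=\lim_{\delta\downarrow0}\Delta_B(\delta)$ equals $0$.
\end{definition}

The triangle inequality gives $\Delta_B\le1$. In a Hilbert space $\Delta_B(\delta)=\delta$ for $\delta\le1$.

\begin{theorem}\label{thm:curved}
For every Banach space $B$ and every $T$,
\[
\Delta_B(0+)^2\,T\le M_T(B)\le A_T(B)\le14\,T\,\Delta_B(T^{-1/2}).
\]
Consequently the following are equivalent: $B$ is uniformly curved; AA with some prior has regret $o(T)$; some mixing strategy has regret $o(T)$.
\end{theorem}

The upper bound uses a Gaussian prior whose kernel is, in general, nonlinear in the signals. On lattices we can do better. Recall that a Banach lattice is \emph{$p$-convex} if
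\[
\Bigl\|\Bigl(\sum|x_i|^p\Bigr)^{1/p}\Bigr\|\le C\Bigl(\sum\|x_i\|^p\Bigr)^{1/p}
\]
for some $C$ and all finite families. It is \emph{$q$-concave} if the reverse inequality holds, up to a constant, with $q$ in place of $p$ \citep[Section 1.d]{LT1979}.

\begin{theorem}\label{thm:lattice}
Let $B$ be a $p$-convex and $q$-concave Banach lattice, where $1<p\le2\le q<\infty$. Then
\[
A_T(B)=O(T^{1/p})\quad\text{if }p<2,\qquad
A_T(B)=O(\sqrt{T\ln\ln T})\quad\text{if }p=2.
\]
Moreover $A_T(L_q)=O(\sqrt T)$ for $2\le q<\infty$.
\end{theorem}

The concavity index $q$ affects only the constant. The prior is built from Poisson variables. A predictor is described by a small random sample of its coordinates, and concavity makes the cost of naming a coordinate independent of the dimension.

\begin{corollary}\label{cor:lattice}
Let $B$ be an infinite-dimensional Banach lattice and let $p_B$ be the supremum of its Rademacher types. Then
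\[
T^{1/p_B}\le R_T(B)\le A_T(B)\le T^{1/p_B+o(1)}.
\]
For infinite-dimensional $L_p$, $1<p<\infty$, both $R_T$ and $A_T$ have order $T^{1/\min\{p,2\}}$.
\end{corollary}
\begin{proof}
Let $0<\eta<1$. By the theorem of \citet{MaureyPisier1976}, every infinite-dimensional space $B$ contains unit vectors $x_1,\dots,x_T$ with $\|\sum a_tx_t\|\ge(1-\eta)\|a\|_{p_B}$ for all $a\in\R^T$. Use them as signals, and choose $y_t=\pm1$ with $y_t\gamma_t\le0$. Then $L_T\ge T$. By the Hahn--Banach theorem some $f$ in the dual ball has $f(x_t)=\epsilon y_t$ for all $t$, where $\epsilon=(1-\eta)T^{1/p_B-1}$. Its loss is at most $T-\epsilon T$. Let $\eta\to0$.

The upper bound is trivial if $p_B=1$. Otherwise $B$ is $p$-convex for every $1<p<p_B$ and $q$-concave for some finite $q$ \citep[Section 1.f]{LT1979}, so Theorem~\ref{thm:lattice} applies. Finally, $L_p$ has $p_B=\min\{p,2\}$, and for $p<2$ it is $p$-convex and $2$-concave.
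\end{proof}

The lattice structure cannot be dropped. Let $S_p$ be the space of compact operators on $\ell_2$ whose singular values are $p$-summable, normed by the $\ell_p$ norm of the singular values.

\begin{theorem}\label{thm:schatten}
For all $1<p<\infty$ and all $T$,
\[
\tfrac18\,T^{1/2+|1/2-1/p|}\le M_T(S_p)\le A_T(S_p)\le14\,T^{1/2+|1/2-1/p|}.
\]
\end{theorem}

For $p\ge2$ mirror descent gives $R_T(S_p)=O(\sqrt{pT})$ \citep{Kakade2012}. So the minimax exponent stays at $1/2$, while the exponent of the best mixing strategy tends to $1$ as $p$ grows. For the lower bound we construct random signed permutation matrices whose sum has low rank. To every product of bounded tests, one test for each matrix, their signs look independent.

\section{Applications}\label{sec:applications}

\subsection{Aggregating Algorithm and Defensive Forecasting}

A superreflexive space and its dual can be given uniformly convex norms of power type \citep{Pisier1975}. Defensive Forecasting then has regret $O(T^{1-c})$ for some $c>0$ \citep{Vovk2007}. Mixing does not reach all these spaces. We derive this from a recent result, which is used nowhere else in the paper.

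\begin{theorem*}[\citealp{Sphere2026}]
There is a superreflexive Banach space whose unit sphere does not embed uniformly into a Hilbert space.
\end{theorem*}

A uniform embedding is a uniformly continuous injection with a uniformly continuous inverse.

\begin{corollary}\label{cor:DF}
If $M_T(B)=o(T)$, then the unit ball of $B$ embeds uniformly into a Hilbert space. Hence there are a Banach space $B$ and $c>0$ such that $R_T(B)=O(T^{1-c})$ and $M_T(B)\ge cT$ for all $T$.
\end{corollary}

The proof is in the Appendix.

\subsection{Competing with Sobolev spaces}

Suppose that for each $\epsilon\le1$ the class $\F$ has an $\epsilon$-net, in the supremum norm, of logarithmic size $O(\epsilon^{-\beta})$. Mixing over one net gives regret $O(T^{\beta/(1+\beta)})$ \citep{Vovk2006}. The better orders below are known from chaining methods \citep{Rakhlin2014,Gaillard2015}. We show that AA itself attains them.

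\begin{corollary}\label{cor:entropy}
For such a class, $A_T(\F)$ is $O(T^{\beta/(2+\beta)})$ if $0<\beta<2$, $O(\sqrt T\ln T)$ if $\beta=2$, and $O(T^{1-1/\beta})$ if $\beta>2$.
\end{corollary}
\begin{proof}
Let $f_0=0$, and for $j\ge1$ let $f_j$ be a point of the $2^{-j}$-net closest to $f$. The increment $f_j-f_{j-1}$ is bounded by $3\cdot2^{-j}$ and lies in a fixed set $\mathcal D_j$ with $\ln|\mathcal D_j|=O(2^{j\beta})$. Put $\pi_j=\min\{1,\sqrt T\,2^{-j(1+\beta/2)}\}$.

Under the prior, each level $j\le J$ is selected independently with probability $\pi_j$. A selected level contributes $d_j/\pi_j$ to $F$, with $d_j$ uniform in $\mathcal D_j$. The law $Q$ selects levels in the same way but takes $d_j=f_j-f_{j-1}$. Then $\KL(Q\|P)\le\sum_j\pi_j\ln|\mathcal D_j|$, the bias is at most $2^{-J}$, and the variance is at most $9\sum_j4^{-j}(1/\pi_j-1)$. By Theorem~\ref{thm:general},
\[
A_T(\F)=O\Bigl(T2^{-J}+\sum_{j\le J}\min\bigl\{2^{j\beta},\sqrt T\,2^{j(\beta/2-1)}\bigr\}\Bigr).
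\]
Take $2^J$ of order $T$ if $\beta\le2$, and of order $T^{1/\beta}$ if $\beta>2$.
\end{proof}

For a ball of $W_p^s([0,1]^m)$ with $sp>m$ we have $\beta=m/s$ \citep{Birman1967}. The regret is then $O(T^{m/(m+2s)})$ for $s>m/2$ and $O(T^{1-s/m})$ for $s<m/2$. For $p\ge2$ this improves on both ways of using AA compared by \citet{Zhdanov2010}, which give $T^{m/(m+s)}$ and $T^{1-1/p}$.

\section{Discussion}\label{sec:discussion}

Inequality~\eqref{eq:gibbs} is the usual route to Bayesian regret bounds \citep[see, e.g.,][]{KakadeNg2004}. The converse in Theorem~\ref{thm:general} is close in spirit to the result of \citet{FeldmanXiao2015}, who relate random representations of a binary class to one-way communication. \citet{Andoni2023} study the communication needed to approximate $f(x)$ for dual norms, including symmetric norms, with upper bounds that depend on the dimension. Many gradient methods can be written as exponential weights on surrogate losses \citep{Hoeven2018}. Theorem~\ref{thm:schatten} shows that for $p>2$ no optimal method on $S_p$ is a mixing strategy in our sense.

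The proofs borrow several ideas. The duality in Theorem~\ref{thm:curved} follows \citet{Pisier2010} and parallels the equivalence of margin and discrepancy \citep{Linial2009}. Theorem~\ref{thm:lattice} starts from Maurey's change of density and his method of sampling coordinates. The random selection of levels, there and in Corollary~\ref{cor:entropy}, is a debiasing device from simulation \citep{Rhee2015}.

The matrices in Theorem~\ref{thm:schatten} are modelled on the hidden matching problem \citep{BarYossef2004,Gavinsky2007}, a variant of which \citet{LiWoodruff2016} applied to Schatten norms in data streams. Our analysis uses the replacement method as in \citet{Mossel2010}. Related gaps between scalars and matrices occur for tripartite Bell inequalities \citep{Perez2008} and for mean estimation by statistical queries \citep{Li2019}.

Some questions remain. We have not determined whether an iterated logarithm is needed for general $2$-convex lattices. The priors for Banach spaces are obtained by compactness, and we make no claim about computing with them. The lower bound for $S_p$ uses matrices of size exponential in $T^2$, and the joint dependence on $T$ and the size is open. Finally, it would be good to have a geometric formula for the exponent of $A_T(B)$ that covers both lattices and Schatten classes.

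\begin{thebibliography}{99}

\bibitem[Andoni et~al.(2023)]{Andoni2023}
A.~Andoni, J.~B{\l}asiok, and A.~Filtser.
Communication complexity of inner product in symmetric normed spaces. In \emph{ITCS}, 2023.

\bibitem[arXiv:2612.22918(2026)]{Sphere2026}
A super-reflexive Banach space whose unit sphere does not uniformly embed into Hilbert space. Preprint, arXiv:2612.22918, 2026.

\bibitem[Bar-Yossef et~al.(2004)]{BarYossef2004}
Z.~Bar-Yossef, T.~S. Jayram, and I.~Kerenidis.
Exponential separation of quantum and classical one-way communication complexity. In \emph{STOC}, 2004.

\bibitem[Birman and Solomjak(1967)]{Birman1967}
M.~Sh. Birman and M.~Z. Solomjak.
Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.}, 73, 1967.

\bibitem[Fan(1953)]{Fan1953}
K.~Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA}, 39, 1953.

\bibitem[Feldman and Xiao(2015)]{FeldmanXiao2015}
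V.~Feldman and D.~Xiao.
Sample complexity bounds on differentially private learning via communication complexity. \emph{SIAM J. Comput.}, 44, 2015.

\bibitem[Gaillard and Gerchinovitz(2015)]{Gaillard2015}
P.~Gaillard and S.~Gerchinovitz.
A chaining algorithm for online nonparametric regression. In \emph{COLT}, 2015.

\bibitem[Gammerman et~al.(2004)]{Gammerman2004}
A.~Gammerman, Y.~Kalnishkan, and V.~Vovk.
On-line prediction with kernels and the complexity approximation principle. In \emph{UAI}, 2004.

\bibitem[Gavinsky et~al.(2007)]{Gavinsky2007}
D.~Gavinsky, J.~Kempe, I.~Kerenidis, R.~Raz, and R.~de~Wolf.
Exponential separations for one-way quantum communication complexity, with applications to cryptography. In \emph{STOC}, 2007.

\bibitem[van~der Hoeven et~al.(2018)]{Hoeven2018}
D.~van~der Hoeven, T.~van Erven, and W.~Kot{\l}owski.
The many faces of exponential weights in online learning. In \emph{COLT}, 2018.

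\bibitem[Kakade and Ng(2004)]{KakadeNg2004}
S.~M. Kakade and A.~Y. Ng. Online bounds for Bayesian algorithms. In \emph{NIPS}, 2004.

\bibitem[Kakade et~al.(2012)]{Kakade2012}
S.~M. Kakade, S.~Shalev-Shwartz, and A.~Tewari.
Regularization techniques for learning with matrices. \emph{J. Mach. Learn. Res.}, 13, 2012.

\bibitem[Li et~al.(2019)]{Li2019}
J.~Li, A.~Nikolov, I.~Razenshteyn, and E.~Waingarten.
On mean estimation for general norms with statistical queries. In \emph{COLT}, 2019.

\bibitem[Li and Woodruff(2016)]{LiWoodruff2016}
Y.~Li and D.~P. Woodruff.
On approximating functions of the singular values in a stream. In \emph{STOC}, 2016.

\bibitem[Lindenstrauss and Tzafriri(1979)]{LT1979}
J.~Lindenstrauss and L.~Tzafriri. \emph{Classical Banach Spaces II}. Springer, 1979.

\bibitem[Linial and Shraibman(2009)]{Linial2009}
N.~Linial and A.~Shraibman.
Learning complexity vs communication complexity. \emph{Combin. Probab. Comput.}, 18, 2009.

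\bibitem[Maurey and Pisier(1976)]{MaureyPisier1976}
B.~Maurey and G.~Pisier.
S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.}, 58, 1976.

\bibitem[Mossel(2010)]{Mossel2010}
E.~Mossel. Gaussian bounds for noise correlation of functions. \emph{Geom. Funct. Anal.}, 19, 2010.

\bibitem[O'Donnell(2014)]{ODonnell2014}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[P\'erez-Garc\'ia et~al.(2008)]{Perez2008}
D.~P\'erez-Garc\'ia, M.~M. Wolf, C.~Palazuelos, I.~Villanueva, and M.~Junge.
Unbounded violation of tripartite Bell inequalities. \emph{Comm. Math. Phys.}, 279, 2008.

\bibitem[Pisier(1975)]{Pisier1975}
G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20, 1975.

\bibitem[Pisier(2010)]{Pisier2010}
G.~Pisier. Complex interpolation between Hilbert, Banach and operator spaces. \emph{Mem. Amer. Math. Soc.}, 208, 2010. Numbering as in arXiv:0802.0476.

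\bibitem[Rakhlin and Sridharan(2014)]{Rakhlin2014}
A.~Rakhlin and K.~Sridharan. Online nonparametric regression. In \emph{COLT}, 2014.

\bibitem[Rhee and Glynn(2015)]{Rhee2015}
C.-H. Rhee and P.~W. Glynn.
Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63, 2015.

\bibitem[Srebro et~al.(2011)]{Srebro2011}
N.~Srebro, K.~Sridharan, and A.~Tewari.
On the universality of online mirror descent. In \emph{NIPS}, 2011.

\bibitem[Vovk(2001)]{Vovk2001}
V.~Vovk. Competitive on-line statistics. \emph{Internat. Statist. Rev.}, 69, 2001.

\bibitem[Vovk(2006)]{Vovk2006}
V.~Vovk. Metric entropy in competitive on-line prediction. arXiv:cs/0609045, 2006.

\bibitem[Vovk(2007)]{Vovk2007}
V.~Vovk. Competing with wild prediction rules. \emph{Machine Learning}, 69, 2007.

\bibitem[Zhdanov et~al.(2010)]{Zhdanov2010}
F.~Zhdanov, A.~Chernov, and Y.~Kalnishkan.
Aggregating Algorithm competing with Banach lattices. arXiv:1002.0709, 2010.

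\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{thm:curved}}

\textbf{The upper bound.} Put $\delta=T^{-1/2}$ and $\Delta=\Delta_B(\delta)>0$. Since $A_T\le T$, we may assume $\Delta\le1/2$. By Lemma~\ref{lem:finite} it suffices to treat signals $x_1,\dots,x_n$ and predictors $f_1,\dots,f_n$.

Let $\mathcal K_1$ be the set of matrices $(\langle u_i,v_j\rangle)$ with $u_i,v_j$ in the unit ball of a Euclidean space. Let $\mathcal K_2$ be the set of matrices with entries in $[-1,1]$. Both sets are compact, convex and symmetric. We claim that
\begin{equation}\label{eq:decomp}
(f_i(x_j))_{i,j}\in2\Delta\,(\delta^{-1}\mathcal K_1+\mathcal K_2).
\end{equation}
Let $W$ lie in the polar of $\delta^{-1}\mathcal K_1+\mathcal K_2$. Then it lies in the polars of both summands. The classical description of these polars \citep[Proposition 1.2]{Pisier2010} gives
\[
W_{ij}=a_iH_{ij}b_j=a'_iH'_{ij}b'_j,\qquad\|H\|\le\delta,\quad\|\,|H'|\,\|\le1,
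\]
with $a,b,a',b'$ in the Euclidean unit ball. Put $\bar a_i=(a_i^2+a_i'^2)^{1/2}$, $\bar b_j=(b_j^2+b_j'^2)^{1/2}$ and $\bar H_{ij}=W_{ij}/(\bar a_i\bar b_j)$, with $0/0=0$. The matrix $\bar H$ is obtained from each of $H$ and $H'$ by multiplying on both sides by diagonal contractions. So $\|\bar H\|\le\delta$ and $\|\,|\bar H|\,\|\le1$, and
\[
\sum_{i,j}W_{ij}f_i(x_j)=\sum_i\bar a_if_i\Bigl(\sum_j\bar H_{ij}\bar b_jx_j\Bigr)
\le\|\bar a\|_2\,\Delta\,\|\bar b\|_2\le2\Delta.
\]
The bipolar theorem gives~\eqref{eq:decomp}.

Thus $|f_i(x_j)-\langle u_i,v_j\rangle|\le2\Delta$ for some vectors with $\|u_i\|\le2\Delta\sqrt T$ and $\|v_j\|\le1$. Let $F(x_j)=\langle w,v_j\rangle$, where $w$ is Gaussian with covariance $2\Delta$ times the identity. Its mean is $0$ under $P$, and $u_i$ under the law $Q$ used for $f_i$. Then $2\KL(Q\|P)\le2\Delta T$, $b_Q\le2\Delta$ and $v_Q\le2\Delta+4\Delta^2$. By~\eqref{eq:gibbs} the regret is at most $(12\Delta+4\Delta^2)T\le14\Delta T$.

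\textbf{The lower bound.} Let $0<\epsilon<\Delta_B(0+)$ and $\delta>0$. There are a matrix $H$ with $\|\,|H|\,\|\le1$ and $\|H\|\le\delta$, Euclidean unit vectors $a,b$, signals $z_j$ and predictors $f_i$ such that $W_{ij}=a_iH_{ij}b_j$ satisfies
\[
\sum_{i,j}W_{ij}f_i(z_j)\ge\epsilon.
\]
The number $w=\sum|W_{ij}|$ lies in $[\epsilon,1]$. Also $|\sum W_{ij}\alpha_i\beta_j|\le\delta$ whenever $|\alpha_i|,|\beta_j|\le1$.

Consider the distribution $|W_{ij}|/w$ on pairs. Draw $i$ from its first marginal, and then draw $j_1,\dots,j_T$ independently from the conditional law given $i$. Put $x_t=z_{j_t}$, $y_t=\operatorname{sign}W_{ij_t}$ and $f=\epsilon f_i$. The expectation in~\eqref{eq:test} equals
\[
\frac1w\sum_{i,j}W_{ij}\,\alpha_i\,\phi_t(z_j),\qquad
\alpha_i=\E\Bigl[\prod_{s<t}\phi_s(x_s,y_s)\Bigm|i\Bigr],
\]
so its absolute value is at most $\delta/\epsilon$. Further, $\E[2y_tf(x_t)-f(x_t)^2]\ge2\epsilon^2-\epsilon^2$. Letting $\delta\to0$ in Lemma~\ref{lem:lower} gives $M_T(B)\ge\epsilon^2T$.

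The equivalence follows from the two bounds and the remark on horizons. \qed

\subsection*{Proof of Theorem~\ref{thm:lattice}}

Constants $C$ below depend only on $B$, $p$ and $q$. The case $B=L_2$ follows from Theorem~\ref{thm:curved}.

\textbf{Step 1: Reduction to finite dimension.} By Lemma~\ref{lem:finite} and Theorem~\ref{thm:general}, it suffices to bound $I_T$ uniformly over finite sets of signals and predictors. There is an equivalent lattice norm whose $p$-convexity and $q$-concavity constants both equal $1$ \citep[Proposition 1.d.8]{LT1979}. Passing to it costs a constant factor, by the scaling property of $I_T$. The norm of $L_q$ already has this property with $p=2$.

A $q$-concave lattice is order complete. By Freudenthal's spectral theorem, our signals lie within $1/T$ of the unit ball of a sublattice spanned by finitely many disjoint vectors. Replacing the signals by such approximations changes each bias by at most $1/T$, which does not affect the bounds below. So we assume that the lattice is $\R^d$ with the coordinatewise order, and write predictors as vectors $\theta$. In the case of $L_q$ it is $\ell_q^d$.

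\textbf{Step 2: Two densities.} Call a number \emph{dyadic} if it equals $\pm2^k$ for an integer $k$. For each predictor $\theta$ there are dyadic numbers $\alpha_i>0$ and $\xi_i$, indexed by the support of $\theta$, with
\begin{equation}\label{eq:alpha}
0<\theta_i/\xi_i\le4\alpha_i,\qquad\sum_i\alpha_i\le1,\qquad
\sum_i\alpha_i|\xi_ix_i|^p\le\|x\|^p\quad(x\in\R^d).
\end{equation}
It is enough to prove this when $\theta$ has norm $1$, since the same numbers serve its smaller positive multiples. Take a unit vector $a$ with $\sum\theta_ia_i=1$. Then $\mu_i=\theta_ia_i$ is a probability vector. By $p$-convexity, for $\tau>0$,
\[
\sum_i|\theta_i|\bigl(|a_i|^p+\tau|x_i|^p\bigr)^{1/p}\le(1+\tau\|x\|^p)^{1/p}.
\]
Subtract $1$, divide by $\tau$ and let $\tau\to0$. As $p>1$ and $x$ is arbitrary, we find that $a_i\ne0$ on the support of $\theta$, and that $\sum\mu_i|x_i/a_i|^p\le\|x\|^p$. Choose $\alpha_i\in(\mu_i/2,\mu_i]$ and $\xi_i$ with $\xi_ia_i\in(1/2,1]$. This gives~\eqref{eq:alpha}. In $\ell_q^d$ we have $\mu_i=|a_i|^q$, so there
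\begin{equation}\label{eq:Lq}
2^{-q-1}\le\alpha_i|\xi_i|^q\le1.
\end{equation}

For each signal $x$ there is a probability vector $\nu$ such that
\begin{equation}\label{eq:nu}
\|x1_J\|^q\le q\,\nu(J)\qquad\text{for all }J\subset\{1,\dots,d\}.
\end{equation}
Again we may assume $\|x\|=1$. Put $\nu_i=\varphi_ix_i$ for a norming functional $\varphi$. Then $\|x1_{J^c}\|\ge1-\nu(J)$, and $q$-concavity gives $\|x1_J\|^q\le1-(1-\nu(J))^q\le q\nu(J)$.

\textbf{Step 3: The prior.} Fix $K,\Lambda\ge1$. An \emph{atom} is a triple $e=(i,\alpha,\xi)$ that equals $(i,\alpha_i,\xi_i)$ for at least one of our predictors. For a signal $x$ and an atom $e$ put $r=\xi x_i$. Call $e$ \emph{visible} for $x$ if $1/K\le|r|\le K$. In that case $\nu_i>0$ by~\eqref{eq:nu}, and the \emph{level} of $e$ is the least integer $j\ge1$ with
\begin{equation}\label{eq:level}
\alpha|r|^p\le2^j\nu_i.
\end{equation}
Let $j$ run up to the largest level that occurs for any signal. Put $h_x(e,j)=j^3r/K$ if $e$ is visible for $x$ and has level $j$, and $h_x(e,j)=0$ otherwise. Define
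\[
F(x)=\sum_{e,j}(N_{e,j}-\lambda_{e,j})\,h_x(e,j),\qquad
\lambda_{e,j}=\frac{K\alpha}{j^3\,4^j\,\Lambda}.
\]
Under $P$ the $N_{e,j}$ are independent Poisson variables with means $\lambda_{e,j}$. For a predictor $\theta$, the law $Q$ has means $\lambda_{e,j}+\sigma_{e,j}$ instead. Here $\sigma_{e,j}=Kj^{-3}\theta_i/\xi_i$ for the atoms $e=(i,\alpha_i,\xi_i)$ of $\theta$, and $\sigma_{e,j}=0$ for all other atoms.

\textbf{Step 4: Information and bias.} The relative entropy of the Poisson law with mean $\lambda+\sigma$ from the one with mean $\lambda$ is
\[
(\lambda+\sigma)\ln(1+\sigma/\lambda)-\sigma\le\sigma\ln(1+\sigma/\lambda).
\]
By~\eqref{eq:alpha},
\[
\KL(Q\|P)\le4K\sum_jj^{-3}\ln(1+4^{j+1}\Lambda)\le CK\ln(2\Lambda).
\]
Fix $x$ and write $r_i=\xi_ix_i$ for the atoms of $\theta$. The mean $\E_QF(x)$ is the sum of $\theta_ix_i$ over those $i$ whose atom is visible. For an invisible atom $|r_i|\le K^{-1}+K^{1-p}|r_i|^p$. Hence
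\[
b_Q(x)\le4\sum_i\alpha_i\bigl(K^{-1}+K^{1-p}|r_i|^p\bigr)\le8K^{1-p}.
\]

\textbf{Step 5: Variance.} Under $Q$ the variance of $F(x)$ is $\sum\sigma h_x^2+\sum\lambda h_x^2$.

Let $J_j$ be the set of $i$ for which the atom of $\theta$ is visible and has level $j$. For $j\ge2$ and $i\in J_j$ we have $\nu_i<2^{1-j}\alpha_i|r_i|^p$. So $\nu(J_j)\le2^{1-j}$, which also holds for $j=1$. Apply~\eqref{eq:alpha} to $x1_{J_j}$ and then use~\eqref{eq:nu}:
\[
\sum\sigma h_x^2\le4K^{1-p}\sum_jj^3\sum_{i\in J_j}\alpha_i|r_i|^p
\le4K^{1-p}\sum_jj^3(q2^{1-j})^{p/q}\le CK^{1-p}.
\]

Let $U_j$ be the sum of $\alpha r^2$ over all visible atoms of level $j$. Then
\[
\sum\lambda h_x^2=\frac1{K\Lambda}\sum_jj^34^{-j}U_j.
\]
This is at most $CK^{1-p}$ provided that
\begin{equation}\label{eq:U}
U_j\le C\,2^j\Lambda K^{2-p}.
\end{equation}
For fixed $i$ and $\xi$, the dyadic $\alpha>0$ satisfying~\eqref{eq:level} add up to at most $2^{j+1}\nu_i|r|^{-p}$. Therefore
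\[
U_j\le2^{j+1}\sum_i\nu_i\sum_{\xi:\ 1/K\le|\xi x_i|\le K}|\xi x_i|^{2-p}.
\]
If $p<2$, the inner sum is geometric and at most $CK^{2-p}$, so~\eqref{eq:U} holds with $\Lambda=1$. If $p=2$, it has at most $C\ln(2K)$ terms, all equal to $1$. So~\eqref{eq:U} holds with $\Lambda=\ln(3T)$ as long as $K\le2T$.

For $\ell_q^d$ with $q>2=p$ we can take $\Lambda=1$. By~\eqref{eq:Lq}, the atoms with given $i$ and $\xi$ contribute at most $2|\xi|^{2-q}x_i^2$ to $U_j$. By~\eqref{eq:Lq} and~\eqref{eq:level}, they contribute only if $|\xi|^{2-q}x_i^2\le2^{q+1+j}\nu_i$. The sum over $\xi$ is geometric and at most $C2^j\nu_i$, which gives~\eqref{eq:U}.

Altogether $I_T\le CK\ln(2\Lambda)+CTK^{1-p}$. The choice $K=(T/\ln(2\Lambda))^{1/p}$ lies in $[1,2T]$ and gives
\[
I_T\le CT^{1/p}\bigl(\ln(2\Lambda)\bigr)^{1-1/p}.
\]
This proves all three bounds. \qed

\subsection*{Proof of Theorem~\ref{thm:schatten}}

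A matrix with $\|\,|H|\,\|\le1$ and $\|H\|\le\delta$ has norm at most $\delta$ on $\ell_2^n(S_2)$. It has norm at most $1$ on $\ell_2^n(S_1)$ and on $\ell_2^n(S_\infty)$. Complex interpolation of the Schatten classes gives $\Delta_{S_p}(\delta)\le\delta^{1-|1-2/p|}$, and the bound passes to the real subspace. The upper bound now follows from Theorem~\ref{thm:curved}.

The diagonal matrices form a copy of $\ell_p$, so the argument of Corollary~\ref{cor:lattice} gives $R_T(S_p)\ge T^{1/p}$. It remains to prove $M_T(S_p)\ge T^{1-1/p}/8$ for $p>2$ and $T\ge2$.

\textbf{The construction.} Let $k$ be the power of two with $T/2<k\le T$. Let $V$ be a finite vector space over the field $\mathbb F_k$. Its size $n$ will tend to infinity while $k$ stays fixed. Choose the following independently:
\begin{itemize}
\item uniform vectors $c,g\in V$;
\item uniform signs $\epsilon_u$ and $\epsilon'_v$ for $u,v\in V$;
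\item signs $\zeta_s(u)$ with mean $1/2$, for $s\in\mathbb F_k$ and $u\in V$.
\end{itemize}
Put
\[
c_s=c+sg,\qquad z_s(u)=\epsilon_u\epsilon'_{u+c_s},\qquad\tilde z_s(u)=z_s(u)\zeta_s(u).
\]
The vectors $c_s$ are uniform and pairwise independent, and each is independent of $g$.

\begin{lemma}\label{lem:pseudo}
Let $w_s\in\{-1,1\}^V$ be uniform and independent of each other and of $(c,g)$. For all functions $\psi_s:V\times\{-1,1\}^V\to[-1,1]$,
\[
\Bigl|\E\prod_s\psi_s(c_s,\tilde z_s)-\E\prod_s\psi_s(c_s,w_s)\Bigr|
\le3k^3\,2^{k^2}n^{-1/5}+\frac2n.
\]
\end{lemma}
\begin{proof}
\emph{Influences.} Write $\chi_W(z)=\prod_{u\in W}z(u)$. For $a\in V$, let $h_s(a,\cdot)$ be $\psi_s(a,\cdot)$ averaged over the noise $\zeta_s$. Then $|h_s|\le1$, and its Fourier coefficients are $\hat h_s(a,W)=2^{-|W|}\hat\psi_s(a,W)$. Noise preserves the uniform law, so we must compare $\E\prod h_s(c_s,z_s)$ with $\E\prod h_s(c_s,w_s)$.

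For $U\subset V$ put
\[
D_Uh_s(a,\cdot)=\sum_{W\supset U}\hat h_s(a,W)\chi_{W\setminus U},\qquad
m_s(a;U)=\|D_Uh_s(a,\cdot)\|_3.
\]
We drop the braces around the elements of $U$. The hypercontractive inequality $\|h\|_3^2\le\sum_W2^{|W|}\hat h(W)^2$ \citep[Chapter 9]{ODonnell2014} gives
\[
m_s(a;U)^2\le\sum_{W\supset U}2^{-|W|}\hat\psi_s(a,W)^2.
\]
Since $l\le2^l$ and $l(l-1)\le2^l$ for integers $l\ge0$, Parseval's identity yields
\begin{equation}\label{eq:influence}
\sum_um_s(a;u)^2\le1,\qquad\sum_{u\ne u'}m_s(a;u,u')^2\le1.
\end{equation}

\emph{Replacement.} The event $g=0$ contributes at most $2/n$. Fix $c$ and $g\ne0$. Form a bipartite graph whose rows and columns are copies of $V$. Join the row $u$ to the column $u+c_s$ by an edge of colour $s$, carrying the sign $z_s(u)$. Each colour class is a perfect matching. Each component is a complete bipartite graph with $k^2$ edges, and its rows form a line $u+\mathbb F_kg$. The signs in different components are independent.

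Replace the signs by independent uniform ones, one component at a time. At every stage the signs of any single colour are independent and uniform. Consider the component with row set $\ell$, and expand
\[
h_s(c_s,\cdot)=\sum_{U\subset\ell}\chi_U\,h_{s,U},
\]
where $h_{s,U}$ depends only on signs outside the component. For $U'\subset U$, the function $h_{s,U}$ is the average of $\chi_{U\setminus U'}D_{U'}h_s(c_s,\cdot)$ over uniform signs inside the component. Hence
\begin{equation}\label{eq:partial}
|h_{s,U}|\le1,\qquad\|h_{s,U}\|_3\le m_s(c_s;U')\quad(U'\subset U).
\end{equation}

A family $(U_s)$ of subsets of $\ell$ specifies a set of edges in the component. Before the replacement, the mean of $\prod_s\chi_{U_s}(z_s)$ is $1$ if every vertex has even degree in this set, and $0$ otherwise. After the replacement, it is $1$ for the empty set and $0$ otherwise. So the expectation changes by a sum of at most $2^{k^2}$ terms $\E\prod_sh_{s,U_s}$, one for each nonempty edge set with even degrees.

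Such a set contains a cycle, and hence a path of three edges. Let the middle edge have colour $s$ and row $u$. The adjacent edge at the row $u$ has a colour $r\ne s$. The adjacent edge at the column $u+c_s$ has a colour $r'\ne s$, and its row is
\[
u'=u+c_s-c_{r'}=u+(s-r')g\ne u.
\]
By~\eqref{eq:partial} and H\"older's inequality, the absolute value of the term is at most
\begin{align}
&m_r(c_r;u,u')\,m_s(c_s;u)&&\text{if }r=r',\label{eq:two}\\
&m_r(c_r;u)\,m_s(c_s;u)\,m_{r'}(c_{r'};u')&&\text{if }r\ne r'.\label{eq:three}
\end{align}
The total change over all components is therefore at most $2^{k^2}$ times the sum of these expressions over the colours $r,s,r'$ and over $u\in V$. Fix the colours. It remains to show that the sum over $u$, multiplied by $1_{g\ne0}$, has expectation at most $3n^{-1/5}$.

\emph{Two colours.} Given $c_r$, the vector $(s-r)g$ is uniform. By~\eqref{eq:influence},
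\[
\E\,1_{g\ne0}\sum_um_r(c_r;u,u')^2\le1/n.
\]
The Cauchy--Schwarz inequality bounds the expected sum of~\eqref{eq:two} by $n^{-1/2}$.

\emph{Three colours.} Put
\[
b_1(u)=m_r(c_r;u),\qquad b_2(u)=m_s(c_s;u),\qquad b_3(v)=m_{r'}(c_{r'};v-c_{r'}).
\]
These vectors have Euclidean norm at most $1$, and they depend only on $c_r$, $c_s$ and $c_{r'}$ respectively. The sum of~\eqref{eq:three} is $\sum_ub_1(u)b_2(u)b_3(u+c_s)$, which is at most $1$.

Let $\eta=n^{-2/5}$. Call a row $u$ \emph{heavy} if $\E b_1(u)^2>\eta$, and a column $v$ heavy if $\E b_3(v)^2>\eta$. These are two deterministic sets, each of size at most $1/\eta$. By the Cauchy--Schwarz inequality and the independence of $c_r$ and $c_s$, the rows that are not heavy contribute in expectation at most
\[
\Bigl(\sum_{u\text{ not heavy}}\E b_1(u)^2\;\E b_2(u)^2\Bigr)^{1/2}\le\sqrt\eta.
\]
The same bound holds for the columns $v=u+c_s$ that are not heavy, because $b_2(v-c_s)$ and $b_3(v)$ are independent for each fixed $v$. The remaining terms exist only if $c_s$ is the difference of a heavy column and a heavy row. This has probability at most $\eta^{-2}/n$. The total is at most $2\sqrt\eta+\eta^{-2}/n=3n^{-1/5}$.
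\end{proof}

\textbf{The sequence.} Let $Z_s$ be the $V\times V$ matrix with entries $n^{-1/p}\tilde z_s(u)$ at the positions $(u,u+c_s)$ and zeros elsewhere. Its norm in $S_p$ is $1$. Identify $\mathbb F_k$ with the steps $1,\dots,k$. Let the outcomes $y_s$ be fresh independent uniform signs, and put $x_s=y_sZ_s$. At the remaining steps use $x_t=0$ and $y_t=0$.

For $t\le k$, averaging over the outcomes turns the expectation in~\eqref{eq:test} into $\E\prod_s\psi_s(Z_s)$, where $\psi_s=1$ for $s>t$ and
\[
\psi_s(Z)=\frac{\phi_s(Z,1)+\phi_s(-Z,-1)}2\quad(s<t),\qquad
\psi_t(Z)=\frac{\phi_t(Z)-\phi_t(-Z)}2.
\]
The matrix $Z_s$ is a function of $(c_s,\tilde z_s)$. Since $\psi_t$ is odd, the expectation becomes $0$ when the $\tilde z_s$ are replaced by the $w_s$. So Lemma~\ref{lem:pseudo} gives~\eqref{eq:test}. For $t>k$ the condition is trivial.

\textbf{The predictor.} If $g=0$, take $f=0$. Otherwise let $\Theta$ be the matrix with entries $z_s(u)$ at the positions $(u,u+c_s)$, for all $s$ and $u$, and zeros elsewhere. It consists of $n/k$ blocks, each a $k\times k$ sign matrix of rank one. With $1/p+1/p'=1$, its norm in the dual space $S_{p'}$ is therefore $k(n/k)^{1/p'}$. Put
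\[
f(x)=\frac{\operatorname{tr}(\Theta^{\top}x)}{2k(n/k)^{1/p'}}.
\]
Then $\|f\|=1/2$, and for $s\le k$
\[
y_sf(x_s)=\frac{k^{-1/p}}2\cdot\frac1n\sum_u\zeta_s(u).
\]
It follows that
\[
\E\bigl[2y_sf(x_s)-f(x_s)^2\bigr]
\ge\Bigl(1-\frac1n\Bigr)\Bigl(\frac{k^{-1/p}}2-\frac{k^{-2/p}}4\Bigr)
\ge\Bigl(1-\frac1n\Bigr)\frac{k^{-1/p}}4.
\]
Lemma~\ref{lem:lower} gives $M_T(S_p)\ge k^{1-1/p}/4\ge T^{1-1/p}/8$. \qed

\subsection*{Proof of Corollary~\ref{cor:DF}}

If $M_T(B)=o(T)$, then $B$ is uniformly curved by Theorem~\ref{thm:curved}. Fix $\epsilon>0$. Choose $\tau\ge1$ with $\Delta_B(\tau^{-1/2})\le\epsilon/4$, and put $\kappa=\epsilon/(4\tau)$. Call a pair $x,x'$ \emph{far} if $\|x-x'\|\ge\epsilon$. We claim that every finite subset $Y$ of the unit ball has a map $\Phi$ into a Hilbert space with
\begin{equation}\label{eq:embed}
\kappa\,1_{\{x,x'\text{ far}\}}\le\|\Phi(x)-\Phi(x')\|^2\le\|x-x'\|.
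\end{equation}

Suppose not. Separate the closed convex cone of squared Euclidean distances on $Y$ from the box defined by~\eqref{eq:embed}. Take the positive and negative parts of the separating functional, restrict the positive part to far pairs, and normalise. This gives symmetric weights $\mu,\nu\ge0$ on $Y^2$, where $\mu$ is a probability measure on far pairs, such that $\sum\nu(x,x')\|x-x'\|<\kappa$ and
\begin{equation}\label{eq:poincare}
\sum\mu(x,x')(h(x)-h(x'))^2\le\sum\nu(x,x')(h(x)-h(x'))^2
\end{equation}
for all $h:Y\to\R$. Increasing $\nu$ slightly, we may assume it is positive everywhere.

Let $m$ be the marginal of $\mu$, let $D=\operatorname{diag}(m)$, and let $Lh(x)=\sum_{x'}\nu(x,x')(h(x)-h(x'))$. The matrix $D+\tau L$ is positive definite with nonpositive entries off the diagonal. So its inverse $G$ is symmetric with nonnegative entries. Since $L1=0$, the matrix $N=GD$ is stochastic. It preserves $m$, and the columns of $DG$ sum to $1$.

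For $h=Ng$ we have
\[
\tau\langle h,Lh\rangle=\langle h,Dg\rangle-\langle h,Dh\rangle\le\tfrac14\|g\|_{L_2(m)}^2.
\]
The right side of~\eqref{eq:poincare} equals $2\langle h,Lh\rangle$. So the operator
\[
H:L_2(m)\to L_2(\mu),\qquad Hg(x,x')=\tfrac12\bigl(Ng(x)-Ng(x')\bigr),
\]
has norm at most $\tau^{-1/2}$. Also $\|\,|H|\,\|\le1$, by Jensen's inequality. After rescaling coordinates and padding with zeros, $H$ is a matrix as in the definition of $\Delta_B$. Applying it to the inclusion $\iota:Y\to B$ gives
\[
\sum\mu(x,x')\|N\iota(x)-N\iota(x')\|\le2\Delta_B(\tau^{-1/2})\le\epsilon/2.
\]
On the other hand $D(\iota-N\iota)=\tau DGL\iota$, so
\[
\sum_xm(x)\|x-N\iota(x)\|\le\tau\sum_x\|L\iota(x)\|<\tau\kappa=\epsilon/4.
\]
The triangle inequality now gives $\sum\mu(x,x')\|x-x'\|<\epsilon$. This is impossible for a measure on far pairs, and the claim follows.

By compactness of pointwise bounded families of kernels,~\eqref{eq:embed} holds on the whole ball for some map $\Phi_\epsilon$ with $\Phi_\epsilon(0)=0$. The orthogonal sum $\bigoplus_{j\ge1}2^{-j}\Phi_{1/j}$ is a uniform embedding.

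We have shown that the ball of a uniformly curved space embeds uniformly into a Hilbert space. The superreflexive space quoted in Section~\ref{sec:applications} therefore has $\Delta_B(0+)>0$, and Theorem~\ref{thm:curved} gives the linear lower bound. \qed

\end{document}
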